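# On Robust Learning of Markov Chains and Bounded-Treewidth Graphical Models with Arbitrary Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to learn a time-inhomogeneous Markov chain from $n$ trajectories, an $\epsilon$ fraction of which are corrupted by an adversary. Existing efficient algorithms with dimension-free error require all states and transitions to be reasonably likely. We remove these conditions. First, we give a polynomial-time method whose squared Hellinger error is $O(\mathrm{opt}+\epsilon+\frac{m\log m}{n})$, where $m$ is the number of transitions and $\mathrm{opt}$ is the error of the best chain. The dependence on $\mathrm{opt}$ and $\epsilon$ is optimal up to a universal constant. Then, we refine this estimate to total variation error $O(\epsilon\log^3\frac1\epsilon)$, which is optimal up to the logarithmic factor. Both results cover product distributions over any finite alphabet. They also extend to Ising models and other Markov random fields on known graphs of bounded treewidth, at any temperature and with any external field.

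## 1 Introduction

Markov chains and graphical models are basic descriptions of dependent data in genetics, language modeling and control. Such data often contain records that do not follow the model. Robust statistics (Huber, 1964) asks for estimators whose error is governed by the fraction $\epsilon$ of these records, and not by the number of variables.

Efficient high-dimensional robust estimation began with Diakonikolas et al. (2016) and Lai et al. (2016). For discrete data, there are now dimension-free guarantees for binary product distributions (Diakonikolas et al., 2016; Arulandu et al., 2025), Bayesian networks of known structure (Cheng et al., 2018; Cheng & Lin, 2021) and Ising models (Diakonikolas et al., 2021).

For dependent variables, these results restrict the parameters. The algorithms for Bayesian networks need every parent configuration to have probability at least $\alpha$ and every conditional probability to lie in $[\beta,1-\beta]$. Their error grows with $1/\alpha$ and $1/\beta$. The algorithm for Ising models needs high temperature. A chain with rare states or nearly deterministic transitions meets neither condition, and its score function is heavy-tailed.

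Counting transitions also fails. Suppose that every clean trajectory is $00\cdots0\in\{0,1\}^d$ and every outlier is $0101\cdots$. The fitted chain then gives the clean trajectory probability $(1-\epsilon)^{\lfloor d/2\rfloor}$. More generally, the outliers can form a majority on a different small set of states at every time, so that almost every clean trajectory meets one of these sets.

This raises the following question: **Can every Markov chain be learned from corrupted data in polynomial time, with an error that does not depend on its length, its state space or its parameters?**

We show that it can. Our results are the following.

1. We first consider the Hellinger distance. For an arbitrary data distribution $P$, Algorithm 1 outputs a chain $\hat G$ with $H^2(P,\hat G)=O(\min_G H^2(P,G)+\epsilon+\frac{m\log m}{n})$. It does not need to know $\epsilon$.

2. We then consider total variation, for which the first result gives only $O(\sqrt\epsilon)$. Algorithm 2 improves this to $O(\epsilon\log^3\frac1\epsilon)$ with polynomially many samples.

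3. Finally, we transfer both guarantees to all graphical models over a fixed alphabet on a known graph of bounded treewidth.

All proofs are given in the appendix.

## 2 Related Work

Without a limit on running time, a constant-factor Hellinger guarantee is provided by $\rho$-estimators (Baraud et al., 2017). Prasad et al. (2020) gave exponential-time estimators for contaminated Ising models. Rohatgi et al. (2025) showed that, under misspecification, next-token objectives lose a factor growing with the sequence length. They also gave hardness results for autoregressive linear models. Our first theorem shows that tabular chains admit a constant factor in polynomial time.

The closest works are Cheng et al. (2018) and Arulandu et al. (2025). The former obtained total variation error $O(\epsilon\sqrt{\log(1/\epsilon)}/(\alpha\beta))$ for binary Bayesian networks. They allow general known graphs, whereas we restrict the graph and allow all parameters. The latter obtained $O(\epsilon\log\frac1\epsilon)$ for all binary product distributions. For that class their total variation bound is better than ours, while our squared Hellinger bound is better than the one it implies. To our knowledge, no efficient dimension-free guarantee was available for arbitrary Markov chains. Some logarithmic loss in total variation is unavoidable for efficient statistical query algorithms, even for product distributions (Diakonikolas et al., 2022).

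Several of our tools come from earlier work. Sum-of-squares programs that select the clean samples were used by Hopkins & Li (2018) and Kothari et al. (2018). Like Kothari et al. (2022), we carry out part of the analysis after taking pseudo-expectations. Lemma 2 uses the forward-backward martingale decomposition of Lyons & Zheng (1988). The test class in Section 5 is a martingale analogue of the relaxations of Jain & Orlitsky (2020), Chen et al. (2020) and Arulandu et al. (2025). Lemma 5 follows the idea of the martingale inequality of Stein (1970).

## 3 Preliminaries

We write $A\lesssim B$ if $A\le CB$ for a universal constant $C$. Let $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$ and $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$, so that $H^2/2\le \mathrm{TV}\le H$. Euclidean norms are written $|\cdot|$. For a function, $\|\cdot\|_q$ is the $L^q$ norm under the chain $G$ being discussed.

**Definition 1** (Corrupted sample). An $\epsilon$-corrupted sample from $P$ is obtained by drawing $n$ independent points from $P$ and letting an adversary, who sees them, replace at most $\epsilon n$ of them.

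**Definition 2** (Chains and flows). Trajectories are elements $x\in[k_1]\times\dots\times[k_d]$. We add constant coordinates at times $0$ and $d+1$, with $k_0=k_{d+1}=1$. A trajectory visits the *states* $c_t=(t,x_t)$ and the *edges* $e_t=(t,x_{t-1},x_t)$. The state at time $0$ is the root $o$, and the number of edges is $m=\sum_{t=1}^{d+1}k_{t-1}k_t$.

States and edges are both called *sites*, and $1_\sigma(x)$ indicates that $x$ visits the site $\sigma$. The tail of an edge $e$ is $e^-$. An *incidence* $(e,c)$ is an edge together with one of its two endpoints. A *fan* $(c,F)$ is a state together with the nonempty set of either all its outgoing edges or all its incoming edges.

A *flow* is a function $f$ on sites with $f_c=\sum_{e\in F}f_e$ for every fan. A *chain* is a distribution $G(x)=\prod_t p_{e_t}$, where the numbers $p_e\ge 0$ sum to one over each outgoing fan. Its flow is $\pi_\sigma=\mathbb E_G1_\sigma$. It is *positive* if all $p_e>0$.

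Every positive flow with $\pi_o=1$ belongs to the chain with $p_e=\pi_e/\pi_{e^-}$.

**Definition 3** (Score). A score of a chain $G$ is a function $s(x)=\sum_t s_{e_t}$ with $\sum_{e:e^-=c}p_es_e=0$ for every $c$.

A score is a sum of martingale differences. Thus $\mathbb E_Gs=0$ and $\mathbb E_G[ss']=\sum_e\pi_es_es'_e$.

**Definition 4** (Features and energy). Let $\mu$ be a positive function on sites. Define $\phi^\mu(x)\in\mathbb R^{2m}$, indexed by incidences, and the energy of a flow $f$ by
$$\phi^\mu_{e,c}(x)=\frac{1_e(x)-(\mu_e/\mu_c)1_c(x)}{\sqrt{\mu_e}},\qquad \mathcal E_\mu(f)=\sum_{(e,c)}\frac{(f_e-(\mu_e/\mu_c)f_c)^2}{\mu_e}.$$

If $f_\sigma=\sum_x\omega(x)1_\sigma(x)$, then $\mathcal E_\mu(f)=|\sum_x\omega(x)\phi^\mu(x)|^2$.

Let $G$ be a positive chain with flow $\pi$. Then $\sum_ev_e\phi^\pi_{e,e^-}$ is a score with second moment at most $|v|^2$. The other $m$ coordinates have the same property for the time-reversed chain. Hence
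$$\mathbb E_G\phi^\pi=0,\qquad \mathbb E_G[\phi^\pi(\phi^\pi)^\top]\preceq2I,\qquad \mathbb E_G|\phi^\pi|^2\le2m.\tag{1}$$

**Definition 5** (Pseudo-expectation; see Lasserre, 2001). Fix a finite set $\Gamma\subset(0,1]$. Consider variables $w_1,\dots,w_n\in\{0,1\}$ and $\mu_\sigma\in\Gamma$ for $\sigma\ne o$, and set $\mu_o=1$. Let $\mathcal J_j$ be the linear span of the functions that depend on at most $j$ variables. A pseudo-expectation is a linear map $\tilde{\mathbb E}:\mathcal J_6\to\mathbb R$ with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}g^2\ge0$ for all $g\in\mathcal J_3$. It is *conservative* if
$$\tilde{\mathbb E}\Big(\mu_c-\sum_{e\in F}\mu_e\Big)^2=0\quad\text{for every fan }(c,F).\tag{2}$$

The quantity $\|g\|_\sim=(\tilde{\mathbb E}g^2)^{1/2}$ is a Hilbert seminorm on $\mathcal J_3$. For any two sites, the numbers $\tilde{\mathbb E}1\{\mu_\sigma=u,\mu_{\sigma'}=u'\}$ form a probability distribution.

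We will often use the following *local principle*. Let $Q$ be a polynomial of degree at most two in $w$, with coefficients depending on two of the variables $\mu_\sigma$. If $Q\ge0$ for all **real** $w$ and all values of those two variables, then $\tilde{\mathbb E}Q\ge0$. Indeed, for each pair of values, $Q$ is a sum of squares of affine functions of $w$. Multiplying these functions by the indicator of the pair gives elements of $\mathcal J_3$.

## 4 Sum-of-squares based method

Our first method searches jointly for a large subsample, described by $w$, and a flow $\mu$. It asks that the features $\phi^\mu$ have small mean and bounded second moment on the subsample. It then rounds each transition separately by taking a median.

> **Algorithm 1** Robust chain estimation in Hellinger distance
>
> **Input:** trajectories $x^1,\dots,x^n$.
>
> 1. Let $N=nm$ and $\Gamma=\{1/N,2/N,\dots,1\}$. For a pseudo-expectation, let $K_{ij}=\tilde{\mathbb E}[w_iw_j\langle\phi^\mu(x^i),\phi^\mu(x^j)\rangle]$.
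> 2. Among conservative pseudo-expectations with $K\preceq64nI$, minimize
> $$\frac1n\sum_i\tilde{\mathbb E}(1-w_i)+\frac1{n^2}\sum_{i,j}K_{ij}.$$
> 3. For each edge $e$, let $\bar p_e$ be a median of $\mu_e/\mu_{e^-}$ under $\tilde{\mathbb E}$. Normalize $\bar p$ on each outgoing fan, and return the resulting chain $\hat G$.

Step 2 is a semidefinite program of size $\mathrm{poly}(n,m)$. The following lemma supplies a good feasible point.

**Lemma 1.** Let $G$ be a positive chain with flow $\pi$, and let $\eta=H^2(P,G)+\epsilon+\frac{m\log m}n$. With probability at least $0.99$, an $\epsilon$-corrupted sample from $P$ has an index set $S$ such that
$$\frac{n-|S|}n\lesssim\eta,\qquad\Big|\frac1n\sum_{i\in S}\phi^\pi(x^i)\Big|^2\lesssim\eta,\qquad\frac1n\sum_{i\in S}\phi^\pi(x^i)\phi^\pi(x^i)^\top\preceq64I.$$

Consider the flow $f$ of the trajectories that belong to $S$ and are also selected by $w$. It has small energy for both $\pi$ and $\mu$. This forces the two models to have similar transitions at states where $f$ carries a constant fraction of both flows. The difficulty is to show that a typical trajectory visits *only* such states, since a union bound over time would lose a factor of $d$. We use a maximal inequality instead.

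**Lemma 2.** Let $G$ be a positive chain with flow $\pi$, and let $u$ map sites into a Hilbert space. Put
$$D(u)=\sum_{(e,c)}\pi_e\|u_e-u_c\|^2,\qquad B(u)=\sum_{(c,F)}\Big\|\sum_{e\in F}\pi_e(u_e-u_c)\Big\|.$$
Then $G(\max_t\|u_{c_t}-u_o\|>\kappa)\lesssim D(u)/\kappa^2+B(u)/\kappa$ for every $\kappa>0$.

For chains $G,G'$ with transitions $p,p'$, let $h_c=\sum_{e:e^-=c}(\sqrt{p_e}-\sqrt{p'_e})^2$. Define
$$\ell(G,G')=\min_U\Big\{G(x\text{ visits a state outside }U)+\sum_{c\in U}\pi_ch_c\Big\},$$
where $U$ ranges over sets of states. The next lemma is the main step.

**Lemma 3.** Let $G$ be a positive chain with flow $\pi$, and let $\tilde{\mathbb E}$ be conservative, for any finite $\Gamma$. Let $f$ be a flow whose entries are affine functions of $w$. If
$$\tilde{\mathbb E}\big[\mathcal E_\pi(f)+\mathcal E_\mu(f)+(1-f_o)^2\big]\le\eta,$$
then the chain produced by Step 3 satisfies $\ell(G,\hat G)\lesssim\eta$.

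**Lemma 4.** Let $G$ be a positive chain and let $G'$ be a chain with $\ell(G,G')\le\eta$. Then $H^2(G,G')\lesssim\eta$. Moreover, $G$ has a score $s$ with $\|s\|_2^2\lesssim\eta$ and $\|G'-(1+s)G\|_1\lesssim\eta$.

These lemmas give our first result.

**Theorem 1.** Let $P$ be any distribution on trajectories. Given an $\epsilon$-corrupted sample from $P$, Algorithm 1 runs in time $\mathrm{poly}(n,m)$. With probability at least $0.99$, it returns a positive chain $\hat G$ such that
$$H^2(P,\hat G)\lesssim\min_{G\text{ chain}}H^2(P,G)+\epsilon+\frac{m\log m}n.$$

**Remark 1.** The term $\epsilon$ is necessary even for one binary variable. With probability at least $1/2$, the adversary can erase all the ones in a sample from $\mathrm{Bernoulli}(\epsilon/2)$. That distribution has squared Hellinger distance at least $\epsilon/2$ from $\mathrm{Bernoulli}(0)$. The last term is the usual parametric rate up to a factor of $\log m$.

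## 5 Linearization based method

Theorem 1 leaves a gap in total variation. It gives $O(\sqrt\epsilon)$, whereas inefficient estimators achieve $O(\epsilon)$. However, it makes the remaining problem linear: by Lemmas 3 and 4, the true chain is within $O(\epsilon)$ in $\ell_1$ of $(1+s^*)\hat G$ for some score $s^*$. In this section we estimate $s^*$ under the following assumption.

**Assumption 1.** The number $\epsilon\in(0,\frac1{10}]$ is known, the sample is $\epsilon$-corrupted from $P$, and $\mathrm{TV}(P,G^*)\le\epsilon$ for some chain $G^*$.

From now on, $G$ denotes the output of Algorithm 1 and $p$ its transitions. Let $r=\lceil\log\frac1\epsilon\rceil$ and $a=C_0r^3$, where $C_0\geq 1$ is a sufficiently large universal constant. For a matrix $Z$ indexed by $0$ and the edges, define
$$\chi(x)=\big(1,(1_e(x)-p_e1_{e^-}(x))_e\big),\qquad Q_Z=\chi^\top Z\chi,\qquad V_Z=\sum_ep_eZ_{ee}1_{e^-}.$$
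Our tests form the convex set
$$\mathcal Z=\{Z\succeq0:\ Z_{00}\le a^2,\ \ Z_{ee}\le4\text{ for all }e,\ \ \|V_Z\|_r\le r^2\}.$$
A general score can have heavy tails. These tests have light tails, and they still determine the $L^1$ norm of every score.

**Lemma 5.**

(i) Every $Z\in\mathcal Z$ satisfies $\|Q_Z\|_r\lesssim a^2$ and $0\le Q_Z\lesssim a^2d^2$.

(ii) For every score $\Delta$, there is a score $v$ with $\mathbb E_G[\Delta v]=\|\Delta\|_1$ and $\|v^2\|_r\lesssim r^3$, such that $(a+v)^2=Q_Z$ for some $Z\in\mathcal Z$.

The hidden constants do not depend on $C_0$.

> **Algorithm 2** Robust chain estimation in total variation
>
> **Input:** trajectories $x^1,\dots,x^n$, the number $\epsilon$, and a sufficiently large universal constant $C_1$.
>
> 1. Run Algorithm 1 to obtain $G$.
> 2. Over $w\in[0,1]^n$ with $\frac1n\sum_iw_i\ge1-C_1\epsilon$ and scores $s$ with $\|s\|_2^2\le C_1\epsilon$, minimize, to additive accuracy $\epsilon$,
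> $$\Phi(w,s)=\max_{Z\in\mathcal Z}\Big\{\frac1n\sum_iw_iQ_Z(x^i)-\mathbb E_G[(1+s)Q_Z]\Big\}.$$
> 3. Return the chain $\tilde G$ whose transitions on each outgoing fan are proportional to $p_e(1+s_e/2)^2$.

**Theorem 2.** Suppose that Assumption 1 holds and $n\ge m^2d^4/\epsilon^2$. Then Algorithm 2 runs in time $\mathrm{poly}(n)$, and with probability at least $0.98$,
$$\mathrm{TV}(P,\tilde G)\lesssim\epsilon\log^3\tfrac1\epsilon.$$

Compared with the bound of Cheng et al. (2018), Theorem 2 has no dependence on the smallest state or transition probability. In particular, large state spaces cost only samples and time. This lets us encode other models as chains.

**Theorem 3** (Bounded treewidth). Suppose that we are given a graph on a vertex set $V$ and a tree decomposition of width $\tau$, where $|V|\ge2$. For $k\ge2$, let $\mathcal C$ consist of all distributions on $[k]^V$ proportional to a product of nonnegative functions on cliques. Then Theorems 1 and 2 hold with $\mathcal C$ as the comparison class, $d\le|V|$ and $m\le|V|^{O((\tau+1)\log k)}$. The output can be sampled and evaluated in time $\mathrm{poly}(n,m)$, but need not belong to $\mathcal C$.

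For example, Theorem 3 covers Ising models on a known tree with arbitrary couplings and fields. It also covers Bayesian networks whose moral graph has bounded treewidth.

## 6 Discussion

We have shown that robust learning of Markov chains and bounded-treewidth models needs no condition on their parameters. Our algorithms take polynomial time, but the polynomials have high degree, and a practical method is still missing. We also do not know the best power of $\log\frac1\epsilon$ in Theorem 2, or whether $\tilde O(m/\epsilon^2)$ samples suffice there. Finally, Lemma 2 relies on a known time ordering along which the process is Markov. Unknown trees and general Bayesian networks therefore remain open.

## References

- Arulandu, A., Diakonikolas, I., Kane, D., and Li, J. Agnostic product mixed state tomography via robust statistics. arXiv preprint, 2025.
- Baraud, Y., Birgé, L., and Sart, M. A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 2017.
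- Chen, S., Li, J., and Moitra, A. Learning structured distributions from untrusted batches: Faster and simpler. *NeurIPS*, 2020.
- Cheng, Y., Diakonikolas, I., Kane, D., and Stewart, A. Robust learning of fixed-structure Bayesian networks. *NeurIPS*, 2018.
- Cheng, Y. and Lin, H. Robust learning of fixed-structure Bayesian networks in nearly-linear time. *ICLR*, 2021.
- Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A., and Stewart, A. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.
- Diakonikolas, I., Kane, D., Stewart, A., and Sun, Y. Outlier-robust learning of Ising models under Dobrushin's condition. *COLT*, 2021.
- Diakonikolas, I., Kane, D., and Sun, Y. Optimal SQ lower bounds for robustly learning discrete product distributions and Ising models. *COLT*, 2022.
- Hopkins, S. and Li, J. Mixture models, robustness, and sum of squares proofs. *STOC*, 2018.
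- Huber, P. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 1964.
- Jain, A. and Orlitsky, A. Optimal robust learning of discrete distributions from batches. *ICML*, 2020.
- Kothari, P., Manohar, P., and Zhang, B. Polynomial-time sum-of-squares can robustly estimate mean and covariance of Gaussians optimally. *ALT*, 2022.
- Kothari, P., Steinhardt, J., and Steurer, D. Robust moment estimation and improved clustering via sum of squares. *STOC*, 2018.
- Lai, K., Rao, A., and Vempala, S. Agnostic estimation of mean and covariance. *FOCS*, 2016.
- Lasserre, J. Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization*, 2001.
- Lyons, T. and Zheng, W. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 1988.
- Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.
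- Prasad, A., Srinivasan, V., Balakrishnan, S., and Ravikumar, P. On learning Ising models under Huber's contamination model. *NeurIPS*, 2020.
- Rohatgi, D., Block, A., Huang, A., Krishnamurthy, A., and Foster, D. Computational-statistical tradeoffs at the next-token prediction barrier. *COLT*, 2025.
- Stein, E. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press, 1970.
- Tropp, J. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

## A Omitted Proofs

### Proof of Lemma 1

On $\{P>4G\}$ we have $\sqrt P-\sqrt G\ge\sqrt P/2$, so $P(P>4G)\le4H^2(P,G)$. For any $A\subseteq\{P\le4G\}$, the function $g=1_AP/G$ takes values in $[0,4]$. Hence
$$\|g-1\|_2^2\le9\|\sqrt g-1\|_2^2\le18\big(H^2(P,G)+P(A^c)\big).\tag{3}$$

Take $A=\{P\le4G,\ |\phi^\pi|^2\le m/\eta\}$ and $Y=1_A\phi^\pi$. By (1) and Markov's inequality, $P(A^c)\le12\eta$. By (1) and (3),
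$$|\mathbb E_PY|^2=|\mathbb E_G[(g-1)\phi^\pi]|^2\le2\|g-1\|_2^2\lesssim\eta,\qquad\mathbb E_PYY^\top\preceq8I,\qquad\mathbb E_P|Y|^2\le8m.$$

Let $Y_1,\dots,Y_n$ be the values of $Y$ on the sample before corruption. By Markov's inequality, with probability at least $0.995$, only $O(\eta n)$ of these points lie outside $A$ and $|\frac1n\sum_iY_i|^2\lesssim\eta+m/n\lesssim\eta$.

We next use the matrix Chernoff bound (Tropp, 2012). A sum of independent positive semidefinite $q\times q$ matrices of norm at most $R$, whose expectation has norm at most $M$, has norm above $tM$ with probability at most $q(\mathrm e/t)^{tM/R}$ for $t\ge \mathrm e$. Take $q=2m$, $R=m/\eta$, $M=8n$ and $t=8$. Then $\sum_iY_iY_i^\top\preceq64nI$, except with probability $2m^{-63}$.

Let $S$ index the points that lie in $A$ and were not replaced. The first and third claims follow at once. By Cauchy–Schwarz, deleting at most $\epsilon n$ terms changes $\frac1n\sum_iY_i$ by at most $8\sqrt\epsilon$. This gives the second claim. ∎

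### Proof of Lemma 2

Write
$$u_{c_t}-u_o=\sum_{j\le t}(u_{e_j}-u_{c_{j-1}})-\sum_{j\le t}(u_{e_j}-u_{c_j}).$$
From each term of the first sum, subtract its conditional mean given $c_{j-1}$. From each term of the second, subtract its conditional mean given $c_j$. The norms of all subtracted terms, over $1\le j\le d+1$, have expected sum $B(u)$. Their sum therefore exceeds $\kappa/2$ with probability at most $2B(u)/\kappa$.

By the Markov property, the first centered sum is a martingale. The centered terms of the second sum are martingale differences in reversed time, so each of its partial sums is a difference of two values of one martingale. Both martingales have final second moment at most $D(u)$. By Doob's inequality, both stay within $\kappa/6$ of zero except with probability $O(D(u)/\kappa^2)$. ∎

### Proof of Lemma 3

Since $\ell\le1$, we may assume that $\eta$ is smaller than a suitable constant. Put $\nu=(9\pi+\mu)/10$, so that $\nu_o=1$. Let $T_{e,c}$ be the sum of the terms indexed by $(e,c)$ in $\mathcal E_\pi(f)$ and $\mathcal E_\mu(f)$. Thus $\sum_{(e,c)}\tilde{\mathbb E}T_{e,c}\le\eta$.

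The function $\theta\mapsto(f_e-\theta f_c)^2$ is convex, and $\nu_e\ge\max(\pi_e,\mu_e)/10$. So, for all real $w$,
$$\frac{(f_e-\theta f_c)^2}{\nu_e}\le10\,T_{e,c}\quad\text{whenever $\theta$ lies between }\frac{\pi_e}{\pi_c}\text{ and }\frac{\mu_e}{\mu_c}.\tag{4}$$
The ratio $\nu_e/\nu_c$ lies in this interval. If $\theta$ depends only on $(\mu_e,\mu_c)$, the local principle lets us apply $\tilde{\mathbb E}$ to (4).

**Step 1: two functions that rarely move.** Let $\alpha_\sigma=f_\sigma/\pi_\sigma$, viewed as a vector with the seminorm $\|\cdot\|_\sim$. Then $D(\alpha)=\tilde{\mathbb E}\mathcal E_\pi(f)\le\eta$. Also $B(\alpha)=0$, because $f$ and $\pi$ are flows.

Next, let $\gamma_\sigma=f_\sigma/\sqrt{\nu_\sigma\pi_\sigma}\in\mathcal J_2$, and define the real numbers $y_\sigma=\|\gamma_\sigma\|_\sim$. Let $\theta$ be the geometric mean of $\nu_e/\nu_c$ and $\pi_e/\pi_c$. The triangle inequality and (4) give
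$$\pi_e(y_e-y_c)^2\le\pi_e\|\gamma_e-\gamma_c\|_\sim^2=\tilde{\mathbb E}\frac{(f_e-\theta f_c)^2}{\nu_e}\le10\,\tilde{\mathbb E}T_{e,c}.\tag{5}$$

For a fan $(c,F)$, expanding the squares and using $\sum_{e\in F}f_e=f_c$ gives
$$\sum_{e\in F}\frac{(f_e-(\nu_e/\nu_c)f_c)^2}{\nu_e}=\sum_{e\in F}\frac{f_e^2}{\nu_e}-\frac{f_c^2}{\nu_c}+\frac{f_c^2}{\nu_c^2}\Big(\sum_{e\in F}\nu_e-\nu_c\Big).$$
Since $f_c^2/\nu_c^2\in\mathcal J_3$, the last term has pseudo-expectation zero by (2) and Cauchy–Schwarz. Moreover, $\tilde{\mathbb E}[f_\sigma^2/\nu_\sigma]=\pi_\sigma y_\sigma^2$. By (4),
$$0\le\sum_{e\in F}\pi_e(y_e^2-y_c^2)\le10\sum_{e\in F}\tilde{\mathbb E}T_{e,c}.\tag{6}$$

Let $u_\sigma=1/(1+y_\sigma^2)$. This is a $1$-Lipschitz function of $y_\sigma$, so $D(u)\le10\eta$ by (5). We also have the identity
$$u_e-u_c=-\frac{y_e^2-y_c^2}{(1+y_c^2)^2}+\frac{(y_e^2-y_c^2)^2}{(1+y_c^2)^2(1+y_e^2)}.$$
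Its last term lies between $0$ and $(y_e-y_c)^2$, because $(y_e+y_c)^2\le(1+y_e^2)(1+y_c^2)$. Thus (5) and (6) give $B(u)\le20\eta$.

At the root, $\alpha_o=\gamma_o=f_o$. So $\|\alpha_o-1\|_\sim\le\sqrt\eta$ and $|y_o-1|\le\sqrt\eta$. Define
$$U=\{c:\ \|\alpha_c-1\|_\sim\le0.01,\ \ y_c\ge0.99\}.$$
Apply Lemma 2 to $\alpha$ and to $u$, with a small constant $\kappa$. It shows that a trajectory from $G$ visits a state outside $U$ with probability $O(\eta)$.

**Step 2: the medians are accurate on $U$.** Fix $c\in U$ and an edge $e$ leaving $c$. Put $p=\pi_e/\pi_c$ and $p'=\mu_e/\mu_c$. Let $E$ be the event $\{p'\ge\bar p_e\}$ if $\bar p_e\ge p$, and $\{p'\le\bar p_e\}$ otherwise. Then $\tilde{\mathbb E}1_E\ge1/2$, and $(\sqrt{\bar p_e}-\sqrt p)^2\le(\sqrt{p'}-\sqrt p)^2$ on $E$.

Let $\lambda=\pi_c/\nu_c\le10/9$, so that $\gamma_c=\sqrt\lambda\,\alpha_c$. By the triangle inequality and the local principle,
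$$\|\gamma_c1_{E^c}\|_\sim\le\|\sqrt\lambda1_{E^c}\|_\sim+\|\sqrt\lambda1_{E^c}(\alpha_c-1)\|_\sim\le\sqrt{5/9}+0.011<0.76.$$
Therefore $\tilde{\mathbb E}[\gamma_c^21_E]\ge0.99^2-0.76^2\ge0.4$.

On the other hand, $\nu_e\le\nu_c\max(p,p')$. So, for all real $w$,
$$\pi_c\gamma_c^2(\sqrt{p'}-\sqrt p)^2\le\frac{f_c^2(p'-p)^2}{\nu_c\max(p,p')}\le\frac{2(f_e-pf_c)^2+2(f_e-p'f_c)^2}{\nu_e}\le20\,T_{e,c}.$$
The left side is at least $\pi_c\gamma_c^21_E(\sqrt{\bar p_e}-\sqrt p)^2$. The local principle now gives
$$\pi_c(\sqrt{\bar p_e}-\sqrt{p})^2\le50\,\tilde{\mathbb E}T_{e,c}.$$

Normalizing a nonzero vector at most doubles its distance to a given unit vector. Apply this to $(\sqrt{\bar p_e})_{e:e^-=c}$ and sum over $U$. We obtain $\sum_{c\in U}\pi_ch_c\le200\eta$. ∎

### Proof of Lemma 4

We first prove an auxiliary statement.

**Lemma 6.** Let $G>0$ and $G'$ be distributions. Let $s$ satisfy $\mathbb E_Gs=0$ and $\|s\|_2^2\le\eta$, and let $R\ge0$ satisfy $\mathbb E_GR\le\eta$. Suppose that $\log(G'/G)\ge s-R$ outside an event $E$ with $G(E)\le\eta$. Then $H^2(G,G')\le4\eta$ and $\|G'-(1+s)G\|_1\le8\eta$.

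*Proof.* Let $R'=R/2+(1+|s|/2)1_E$. By Cauchy–Schwarz, $\mathbb E_GR'\le2\eta$. Since $\exp(z)\ge1+z$, we have $\sqrt{G'/G}\ge1+s/2-R'$ everywhere. Taking expectations gives the first bound.

Since $z^2\ge2z-1$, we also have $G'/G-1-s\ge-2R'$. The left side has mean zero, so its $L^1$ norm is twice the mean of its negative part. This gives the second bound. ∎

Now let $U$ attain the minimum in $\ell(G,G')$. For $c=e^-\in U$, set $\xi_e=\sqrt{p'_e/p_e}-1$ and $s_e=2\xi_e+h_c$. Set $\xi_e=s_e=0$ on all other edges. For $c\in U$,
$$\sum_{e:e^-=c}p_e\xi_e=-h_c/2,\qquad\sum_{e:e^-=c}p_e\xi_e^2=h_c.$$
Hence $s$ is a score and $\|s\|_2^2\le4\eta$.

Except with probability $5\eta$, the trajectory stays in $U$ and $\sum_t\xi_{e_t}^2\le1/4$. In that case, the inequality $\log(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$ gives
$$\log\frac{G'}G\ge s-\sum_{c\in U}h_c1_c-2\sum_t\xi_{e_t}^2.$$
The subtracted terms have total mean at most $3\eta$, so Lemma 6 applies with $5\eta$. ∎

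### Proof of Theorem 1

**Discretization.** Let $G^\circ$ be a best chain for $P$, with flow $\pi^\circ$ and transitions $p^\circ$. Mix $\pi^\circ$ with the flow of the uniform distribution, giving the latter weight $1/n$. Every edge then has flow at least $1/N$. By the integrality theorem for network flows, we can round all edge values up or down to multiples of $1/N$ while keeping a flow of value one.

The result $\pi$ takes values in $\Gamma$ and satisfies $\sum_e|\pi_e-\pi^\circ_e|\le3m/n$. Let $G$ be its chain. Coupling the two chains step by step gives
$$\mathrm{TV}(G^\circ,G)\le\frac12\sum_e\pi^\circ_{e^-}|p^\circ_e-p_e|\le\sum_e|\pi^\circ_e-\pi_e|\le\frac{3m}n.$$
It thus suffices to prove $H^2(G,\hat G)\lesssim\eta$, where $\eta$ is as in Lemma 1. We work on the event of that lemma.

**The optimal value.** Evaluation at $w=1_S$, $\mu=\pi$ is a conservative pseudo-expectation. Its matrix $K$ is the Gram matrix of the vectors $1_S(i)\phi^\pi(x^i)$, so $K\preceq64nI$. Its objective value is $O(\eta)$. For every pseudo-expectation, $K\succeq0$ and both terms of the objective are nonnegative. Hence both terms are $O(\eta)$ at the optimum $\tilde{\mathbb E}$.

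**The overlap flow.** Let $f_\sigma=\frac1n\sum_{i\in S}w_i1_\sigma(x^i)$. Since $0\preceq K\preceq64nI$,
$$\tilde{\mathbb E}\mathcal E_\mu(f)=\frac{1_S^\top K1_S}{n^2}\le\frac2{n^2}\sum_{i,j}K_{ij}+\frac{128(n-|S|)}n\lesssim\eta.$$
By Lemma 1 and Cauchy–Schwarz, for all real $w$,
$$\mathcal E_\pi(f)\le2\Big|\frac1n\sum_{i\in S}\phi^\pi(x^i)\Big|^2+\frac{128}n\sum_{i\in S}(1-w_i)^2,$$
$$(1-f_o)^2\le\frac{n-|S|}n+\frac1n\sum_{i\in S}(1-w_i)^2.$$
Since $\tilde{\mathbb E}(1-w_i)^2=\tilde{\mathbb E}(1-w_i)$, the local principle shows that both left sides have pseudo-expectation $O(\eta)$. Lemmas 3 and 4 now give $H^2(G,\hat G)\lesssim\eta$. The chain $\hat G$ is positive because every median is positive.

**Running time.** There are $O(n+m)$ variables, each with at most $N$ values. The program is therefore a bounded semidefinite program of polynomial size. The ellipsoid method finds a pseudo-expectation that is optimal, and meets (2) and the bound on $K$, up to exponentially small errors. These errors do not affect the result: (2) is used only to derive (6), against a function of seminorm at most $N^2$. ∎

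### Proof of Lemma 5

We use two known inequalities. First, a Hilbert-space martingale $M$ starting at zero, with increments of norm at most $b$ and sum of conditional variances at most $V$, satisfies
$$\big\||M|\big\|_{2r}\lesssim\sqrt{r\|V\|_r}+rb\tag{7}$$
(Pinelis, 1994, Theorem 4.1). Second, for nonnegative $W_t$ and any monotone sequence of $\sigma$-fields $\mathcal H_t$, the dual form of Doob's inequality states that
$$\Big\|\sum_t\mathbb E[W_t\mid\mathcal H_t]\Big\|_r\le r\Big\|\sum_tW_t\Big\|_r.\tag{8}$$

(i) Write $Z$ as the Gram matrix of vectors $\zeta_0$ and $(\zeta_e)$. Then $Q_Z=|\zeta_0+M|^2$, where $M=\sum_e\zeta_e(1_e-p_e1_{e^-})$. This is a martingale with increments of norm at most $4$ and sum of conditional variances at most $V_Z$. By (7), $\||M|^2\|_r\lesssim r^3$. Since $|\zeta_0|\le a$ and $|M|\le4(d+1)$, both claims follow.

(ii) Let $\psi=\mathrm{sign}(\Delta)$ and $v_e=\mathbb E[\psi\mid 1_e=1]-\mathbb E[\psi\mid 1_{e^-}=1]$. This defines a score with $|v_e|\le2$, and
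$$\|\Delta\|_1=\mathbb E[\Delta\psi]=\sum_e\pi_e\Delta_e\mathbb E[\psi\mid 1_e=1]=\sum_e\pi_e\Delta_ev_e=\mathbb E[\Delta v].$$

Let $\mathcal F_t=\sigma(x_0,\dots,x_t)$. Put $\psi_t=\mathbb E[\psi\mid\mathcal F_t]-\mathbb E[\psi\mid\mathcal F_{t-1}]$ and $W_t=\mathbb E[\psi_t^2\mid\mathcal F_{t-1}]$. The past and future are independent given $c_{t-1}$, so $v_{e_t}=\mathbb E[\psi_t\mid e_t]$. By Jensen's inequality and the same independence,
$$\sum_{e:e^-=c_{t-1}}p_ev_e^2\le\mathbb E[W_t\mid c_{t-1}]=\mathbb E[W_t\mid x_{t-1},\dots,x_d].\tag{9}$$

Each $W_t$ is $\mathcal F_{t-1}$-measurable, and $\mathbb E[\sum_{j\ge t}W_j\mid\mathcal F_{t-1}]=\mathrm{Var}(\psi\mid\mathcal F_{t-1})\le1$. Summing out the largest index repeatedly gives
$$\mathbb E\Big(\sum_tW_t\Big)^r\le r!\sum_{t_1\le\dots\le t_r}\mathbb E[W_{t_1}\cdots W_{t_r}]\le r!.$$

Let $Z=zz^\top$ with $z=(a,(v_e)_e)$. By (8) and (9), $\|V_Z\|_r\le r^2$. Thus $Z\in\mathcal Z$ and $Q_Z=(a+v)^2$. Finally, (7) gives $\|v^2\|_r\lesssim r^3$. ∎

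### Proof of Theorem 2

We choose $C_1$ first and $C_0$ afterwards. Hidden constants do not depend on $C_0$.

**Step 1: linearization.** By Theorem 1, $H^2(P,G)\lesssim\epsilon$ with probability at least $0.99$. By the discretization in its proof, we may take $G^*$ to be positive, with $\mathrm{TV}(P,G^*)\lesssim\epsilon$. Then $H^2(G,G^*)\lesssim\epsilon$.

Let $\pi$, $\pi^*$ and $f$ be the flows of $G$, $G^*$ and the measure $\min(G,G^*)$. By (1),
$$\mathcal E_\pi(f)\le2\,\mathbb E_G(1-G^*/G)_+^2\le8H^2(G,G^*).$$
The same bound holds for $\mathcal E_{\pi^*}(f)$, and $(1-f_o)^2\le H^2(G,G^*)$. Apply Lemma 3 with $\tilde{\mathbb E}$ given by evaluation at $\mu=\pi^*$, whose rounding is $G^*$. It gives $\ell(G,G^*)\lesssim\epsilon$. By Lemma 4, there is a score $s^*$ with
$$\|s^*\|_2^2\lesssim\epsilon,\qquad\|P-(1+s^*)G\|_1\lesssim\epsilon.\tag{10}$$

Let $A=\{P\le4G\}$ and $g=1_AP/G$. Then $P(A^c)\lesssim\epsilon$. By (3) and (10), the function $\rho=g-1-s^*$ satisfies $\|\rho\|_1\lesssim\epsilon$ and $\|\rho\|_2^2\lesssim\epsilon$.

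For any $h$, interpolation gives $\|h\|_{r/(r-1)}\le\|h\|_1^{1-2/r}\|h\|_2^{2/r}$. Since $\epsilon^{-1/r}\le \mathrm e$, Hölder's inequality yields
$$|\mathbb E_G[hF]|\lesssim(\|h\|_1+\epsilon)\|F\|_r\quad\text{whenever }\|h\|_2^2\lesssim\epsilon.\tag{11}$$
Taking $h=\rho$ and using Lemma 5(i), we obtain
$$|\mathbb E_G[gQ_Z]-\mathbb E_G[(1+s^*)Q_Z]|\lesssim\epsilon a^2\quad\text{for all }Z\in\mathcal Z.\tag{12}$$

**Step 2: uniform convergence.** The chain $G$ depends on the sample, so we need a bound that is uniform over chains. Consider all sets $\{P\le4G'\}\cap\{Q>t\}$, where $G'$ is a positive chain, $Q$ is a polynomial of degree at most two in the edge indicators, and $t\in\mathbb R$. Since $\log G'$ is linear in these indicators, this class has VC dimension $O(m^2)$.

Let $P_n$ be the empirical measure before corruption. By the VC inequality, with probability at least $0.99$, $P_n$ and $P$ differ by $O(m/\sqrt n)=O(\epsilon/d^2)$ on all these sets. In particular, $P_n(A^c)\lesssim\epsilon$. Integrating over $t$ and using $Q_Z\lesssim a^2d^2$ gives
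$$\big|\mathbb E_{P_n}[1_A\min(Q_Z,L)]-\mathbb E_G[g\min(Q_Z,L)]\big|\lesssim\epsilon a^2\tag{13}$$
for all $Z\in\mathcal Z$ and $0\le L\le\infty$.

**Step 3: the optimal value.** Let $w^*$ indicate the points that lie in $A$ and were not replaced. If $C_1$ is large enough, $(w^*,s^*)$ is feasible. By (12) and (13), $\Phi(w^*,s^*)\lesssim\epsilon a^2$. So the pair $(w,s)$ found by the algorithm also satisfies $\Phi(w,s)\lesssim\epsilon a^2$.

**Step 4: accuracy of the score.** Let $\Delta=s^*-s$ and $\delta=\|\Delta\|_1$. Note that $\|\Delta\|_2^2\lesssim\epsilon$. Take $v$ and $Q=(a+v)^2$ from Lemma 5(ii), and let $L=\mathrm e\|Q\|_r\lesssim a^2$. Since $g\le4$,
$$\mathbb E_G[g(Q-L)_+]\le4\|Q\|_r^r/L^{r-1}\le4\epsilon L.$$
The corruptions and the weights together affect only an $O(\epsilon)$ fraction of the sample. Therefore, by (13), the last display and (12),
$$\frac1n\sum_iw_iQ(x^i)\ge\mathbb E_{P_n}[1_A\min(Q,L)]-O(\epsilon L)\ge\mathbb E_G[(1+s^*)Q]-O(\epsilon a^2).$$
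Combined with Step 3, this gives $\mathbb E_G[\Delta Q]\lesssim\epsilon a^2$.

On the other hand, $\mathbb E_G\Delta=0$. So (11) and Lemma 5(ii) give
$$\mathbb E_G[\Delta Q]=2a\delta+\mathbb E_G[\Delta v^2]\ge2a\delta-Cr^3(\delta+\epsilon)$$
for a universal constant $C$. Choose $C_0\ge C$. Then $a(\delta-\epsilon)\lesssim\epsilon a^2$, and hence $\delta\lesssim\epsilon a$.

**Step 5: the output.** Let $b_c=\sum_{e:e^-=c}p_es_e^2$. The normalizing factor at $c$ is $1+b_c/4$. Except with $G$-probability at most $\|s\|_2^2\lesssim\epsilon$, we have $\sum_ts_{e_t}^2\le1$. In that case,
$$\log\frac{\tilde G}G\ge s-\frac12\sum_ts_{e_t}^2-\frac14\sum_tb_{c_t}.$$
The subtracted terms have mean $\frac34\|s\|_2^2$. By Lemma 6, $\|\tilde G-(1+s)G\|_1\lesssim\epsilon$. Together with (10), this gives
$$\|P-\tilde G\|_1\lesssim\epsilon+\delta=O\big(\epsilon\log^3\tfrac1\epsilon\big).$$

**Running time.** The chain $G$ has rational transitions of polynomial bit length. The expression inside $\Phi$ is linear in $Z$ and affine in $(w,s)$. Its coefficients involve probabilities that $G$ visits at most three given sites, which dynamic programming computes.

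The function $V_Z$ is additive along the trajectory, so its first $r$ moments can be computed by backward recursion with the binomial theorem. This gives a membership test for the bounded convex set $\mathcal Z$, which contains a ball of inverse-polynomial radius around $I/(2d+2)$. The ellipsoid method can therefore approximate $\Phi$, with an approximate subgradient, and carry out the minimization in polynomial time. ∎

### Proof of Theorem 3

Some bag of the tree decomposition separates the graph into components with at most $|V|/2$ vertices each. Recursively build path decompositions of these components, concatenate them, and add the separating bag to every bag. If no component remains, use that bag alone. This gives a path decomposition $B_1,\dots,B_d$ with $d\le|V|$ and $|B_t|\le(\tau+1)(1+\log_2|V|)$.

Encode $y\in[k]^V$ as the trajectory $x_t=y_{B_t}$. This gives the stated bound on $m$. Each vertex occupies an interval of bags, so the encoding is a bijection onto the *consistent* trajectories, namely those whose consecutive entries agree on shared vertices.

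Every clique lies in some bag. Thus every member of $\mathcal C$ is encoded as a distribution proportional to a product of nonnegative functions of the pairs $(x_{t-1},x_t)$. Such a distribution is a chain.

Run either algorithm on the encoded sample, and condition its output on consistency. If this event has probability zero, the error is already maximal and we return the uniform distribution. The encoded $P$ is supported on consistent trajectories, and conditioning only increases their probabilities. Hence it increases neither the Hellinger distance nor the total variation distance to $P$. The conditioned distribution is again proportional to a product over consecutive pairs, so it can be sampled and evaluated by dynamic programming. ∎
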